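# A SHORT PROOF OF CONSISTENCY AND COMPLEXITY FOR THE DERIVATIVE-FREE FULLY-CORRECTIVE FRANK-WOLFE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short and complete proof of the consistency and complexity theorem of Yu, Henderson, and Pasupathy for the derivative-free fully-corrective Frank-Wolfe (FCFW) algorithm on probability spaces. The setting is theirs. The objective is smooth, possibly non-convex, and observed exactly. Its influence functions have pointwise expansions in a bounded orthonormal basis with uniform polynomial coefficient decay, and the estimator's parameters obey three summability conditions. The proof splits the true influence value at the selected point by sign. The corrective step controls the negative part, and the estimation error controls the positive part. One telescoping sum then yields almost sure convergence of these values to zero, together with the stated rate. The rate bound has the original constant and holds from the first iteration, so no random starting index is needed.

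## 1 INTRODUCTION

We consider the problem

$$
\begin{aligned} \text{min.}\quad & J(\mu)\\ \text{s.t.}\quad & \mu\in\mathscr P(\mathscr X),\end{aligned}\tag{P}
$$

in which $\mathscr P(\mathscr X)$ is the set of Borel probability measures on a compact Euclidean set $\mathscr X$ of volume $v>0$. The functional $J$ is smooth, but only its values can be observed. For this setting, Yu et al. (2025a) estimate the influence function of $J$ by finite differences, Monte Carlo, and a truncated orthonormal expansion, and use the estimate to select atoms within FCFW. Their main result (Theorem 2 there) assumes a bounded basis, decaying coefficients, and summable error parameters. It states that the true influence values at the selected atoms tend to zero almost surely, with a best-iterate bound of order $n^{-1/2}$. We reprove it as Theorem 1 below, using no result from that paper.

### 1.1 Outline of the Argument

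The original argument follows the *estimated* influence values. It inserts a truncated step, computed from the estimate, into a quadratic upper bound on $J$. This gives an "almost sufficient decrease" inequality with two branches and an error term. A first summation shows that the estimated values vanish, and this conclusion is transferred to the true values. The truncation is then inactive beyond a random index $K_0$, where a second one-step inequality is derived and summed.

We follow the *true* value $h_k$ at the $k$-th selected atom. The corrective step minimizes $J$ itself, so it does at least as well as any step toward that atom, including a step computed from the unknown $h_k$. A negative $h_k$ therefore lowers $J$ by at least $h_k^2/(2L)$, however poor the estimate is. A positive $h_k$ is at most the estimation error $\varepsilon_k$, because the atom was selected with a non-positive estimate. Hence

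$$
h_k^2\le 2L\bigl(J(\mu_k)-J(\mu_{k+1})\bigr)+\varepsilon_k^2,\qquad k\ge1,
$$

and both conclusions follow by summing once.

### 1.2 Preliminaries

We write $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$, and $J^*=\inf_\mu J(\mu)$. The Dirac measure at $x$ is $\delta_x$.

**Definition 1 (von Mises Derivative and Influence Function)** The functional $J$ has a *von Mises derivative* at $\mu$ if there is a function $\phi_\mu$ such that, for every $\nu\in\mathscr P(\mathscr X)$,

$$
J'_\mu(\nu-\mu):=\lim_{t\to0^+}\frac{J(\mu+t(\nu-\mu))-J(\mu)}{t}=\int\phi_\mu\,\mathrm d(\nu-\mu),\tag{1}
$$

with $\phi_\mu$ integrable under $\mu$ and $\nu$. The *influence function* is $h_\mu(x):=J'_\mu(\delta_x-\mu)$. As in Yu et al. (2025a), the derivative is assumed throughout to exist at every $\mu$.

**Definition 2 ($L$-Smoothness; Yu et al. 2024, Definition 5)** Let $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|$, the supremum being over Borel sets. For $L>0$, the functional $J$ is *$L$-smooth* if

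$$
\sup_{x\in\mathscr X}|h_\mu(x)-h_\nu(x)|\le L\|\mu-\nu\|\quad\text{for all }\mu,\nu\in\mathscr P(\mathscr X).\tag{2}
$$

The diameter $R:=\sup_{\mu,\nu}\|\mu-\nu\|$ equals $1$. We retain the symbol $R$ in Theorem 1 to match the original statement.

## 2 DESCENT ARGUMENTS FOR FRANK-WOLFE METHODS

The method of Frank and Wolfe (1956) moves toward a minimizer of the linearized objective. Its fully corrective variant, which goes back to Holloway (1974), re-optimizes over the convex hull of all points found so far. Yu et al. (2024) develop both on $\mathscr P(\mathscr X)$.

For non-convex objectives, the standard analysis is that of Lacoste-Julien (2016): minimize a quadratic upper bound along the search segment, then telescope the decreases. We use the same telescoping idea. Hu (2026) treats inexact gradients in Euclidean space, using the positive part of an error-corrected gap and a curvature constant enlarged so that the step never needs truncation. The closest argument to ours is in Yu et al. (2025b, Lemma 1 and Theorem 2). It treats FCFW with an exactly known influence function and compares the corrective step with a step computed from that function. That step is truncated, and for probability measures the resulting constant is $4LR^2$.

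The theorem we are proving has the constant $2LR^2$. The usual route to it would be the bound

$$
J((1-t)\mu+t\delta_x)\le J(\mu)+t\,h_\mu(x)+\tfrac12LR^2t^2.\tag{3}
$$

However, (3) does not follow from Definition 2.

**Example 1 (Failure of the Quadratic Bound)** Let $B$ be a non-empty proper Borel subset of $\mathscr X$, and set $J(\mu)=F(\mu(B))$ with $F(z)=z+3z^2-z^3$. With $z=\mu(B)$, the influence function equals $(1-z)F'(z)$ on $B$ and $-zF'(z)$ off $B$. These expressions have derivatives $9(1-z)^2-4$ and $(3z-2)^2-5$, so $J$ is $5$-smooth. If $\mu(B)=0$ and $x\in B$, then (3) reads $3t^2-t^3\le 5t^2/2$, which is false for $0<t<1/2$.

We therefore bypass quadratic upper bounds and integrate the derivative of $J$ along the segment directly.

## 3 ESTIMATING THE INFLUENCE FUNCTION

### 3.1 Moving Toward a Point Mass

For $s\in(0,1]$, define the finite difference

$$
FD_{s,\mu}(x):=\frac{J((1-s)\mu+s\delta_x)-J(\mu)}{s}.
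$$

The next lemma contains every use we make of smoothness. It rests on the observation that $h_{\delta_x}(x)=0$.

**Lemma 1 (Segment Bounds)** Suppose $J$ is $L$-smooth. Fix $\mu\in\mathscr P(\mathscr X)$ and $x\in\mathscr X$, and let $\nu_t:=(1-t)\mu+t\delta_x$.

(a) For $s\in(0,1]$, we have $|FD_{s,\mu}(x)|\le L$ and $|FD_{s,\mu}(x)-h_\mu(x)|\le Ls$.

(b) There is $\tau\in[0,1]$ such that $\bigl(h_\mu(x)^-\bigr)^2\le 2L\bigl(J(\mu)-J(\nu_\tau)\bigr)$.

*Proof.* Put $f(t)=J(\nu_t)$ and $g(t)=h_{\nu_t}(x)$. Apply (1) at $\nu_t$ in the directions $\delta_x-\nu_t=(1-t)(\delta_x-\mu)$ and $\mu-\nu_t=-t(\delta_x-\mu)$. This shows that $f$ is differentiable on $[0,1]$, with $f'(t)=\int\phi_{\nu_t}\,\mathrm d(\delta_x-\mu)$, and that

$$
g(t)=(1-t)f'(t).\tag{4}
$$

By (2), $g$ is $L$-Lipschitz. Since $g(1)=0$, we get $|g(t)|\le L(1-t)$. Thus $f'$ is continuous on $[0,1)$ and $|f'|\le L$ there.

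(a) For $t<1$, (4) gives $|f'(t)-g(0)|=|g(t)-g(0)+tf'(t)|\le2Lt$. Both claims follow because $FD_{s,\mu}(x)$ is the average of $f'$ over $[0,s]$.

(b) Take $\tau=g(0)^-/L$, which lies in $[0,1]$. For $0\le t<\tau$, we have $g(t)\le g(0)+Lt=-L(\tau-t)<0$. So (4) gives $f'(t)\le g(t)\le-L(\tau-t)$. Integrating yields $f(0)-f(\tau)\ge L\tau^2/2$, which is the claim. □

### 3.2 The Projection Estimator

Let $\{u_j,j\ge1\}$ be an orthonormal basis of $L_2(\mathscr X)$, and let $a_j(\mu)=\langle h_\mu,u_j\rangle$. Given $p=(m,s,d)$ and independent uniform points $X_1,\dots,X_m$ in $\mathscr X$, the estimator of Yu et al. (2025a) is

$$
\hat h_\mu(p,x)=\sum_{j=1}^d\hat a_ju_j(x),\qquad \hat a_j=\frac vm\sum_{i=1}^mFD_{s,\mu}(X_i)\,u_j(X_i).\tag{5}
$$

We bound its error coefficient by coefficient, as they do. Because the finite differences are bounded, we need neither an intermediate estimator nor a moment assumption.

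**Lemma 2 (Estimator Error)** Suppose that

- **B.1** $J$ is $L$-smooth;
- **B.2** $U:=\sup_j\sup_x|u_j(x)|<\infty$; and
- **B.3** there are $C_1>0$ and $c>1$ such that, for every $\mu$, we have $|a_j(\mu)|\le C_1j^{-c}$ for all $j$, and $h_\mu(x)=\sum_ja_j(\mu)u_j(x)$ for all $x$.

Then, for every $\mu\in\mathscr P(\mathscr X)$,

$$
\mathbb E\Bigl[\sup_x|\hat h_\mu(p,x)-h_\mu(x)|\Bigr]\le U\left(L\sqrt v\Bigl(ds+\frac d{\sqrt m}\Bigr)+\frac{C_1}{c-1}\,d^{-(c-1)}\right).\tag{6}
$$

*Proof.* The coefficient $\hat a_j$ is the mean of $m$ independent copies of $Y=v\,FD_{s,\mu}(X_1)u_j(X_1)$. By Lemma 1(a) and the Cauchy-Schwarz inequality,

$$
|\mathbb EY-a_j(\mu)|=|\langle FD_{s,\mu}-h_\mu,u_j\rangle|\le Ls\sqrt v,\qquad \mathbb EY^2=v\int_{\mathscr X}FD_{s,\mu}^2\,u_j^2\,\mathrm dx\le vL^2.
$$

Hence $\mathbb E|\hat a_j-a_j(\mu)|\le L\sqrt v\,(s+m^{-1/2})$. Now take expectations in

$$
\sup_x|\hat h_\mu(p,x)-h_\mu(x)|\le U\sum_{j\le d}|\hat a_j-a_j(\mu)|+U\sum_{j>d}C_1j^{-c},
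$$

and bound the last sum by $C_1\int_d^\infty z^{-c}\,\mathrm dz$. □

Assumptions B.1–B.3 are A.1, A.3, and A.5 of Yu et al. (2025a), together with their expansion (10). We have spelled out two conventions used there. The expansion holds pointwise, as in their (19), and the same $C_1$ and $c$ serve for all measures, as in the derivation of their (23). Their A.2 (finite diameter) holds by compactness. Their A.4 (a finite second moment) is automatic, since the proof of Lemma 1 gives $|h_\mu|\le L$.

The finite-difference term in (6) carries $\sqrt v$ where their (17) has $1/\sqrt v$. The difference is the factor $v$ in (5), which their bias calculation omits. It has no effect on summability.

## 4 CONVERGENCE OF THE DERIVATIVE-FREE FCFW ALGORITHM

We now recall the algorithm. As in the original, each iteration draws fresh samples, and the selections in Steps 1 and 3 are presumed to exist and to be made measurably.

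**Algorithm 1** Derivative-Free FCFW (Yu et al. 2025a, Algorithm 2)

Given $\mu_0$ and parameters $p_k=(m_k,s_k,d_k)$, start from $A_0=\emptyset$ or $A_0=\{\mu_0\}$. For $k=0,1,2,\dots$:

1. Select any $x_k^*\in\mathscr X$ with $\hat h_{\mu_k}(p_k,x_k^*)\le0$.
2. Set $A_{k+1}=A_k\cup\{\delta_{x_k^*}\}$.
3. Select $\mu_{k+1}\in\arg\min\{J(\mu):\mu\in\operatorname{conv}(A_{k+1})\}$.

Denote the error at the selected point by $\varepsilon_k:=h_{\mu_k}(x_k^*)-\hat h_{\mu_k}(p_k,x_k^*)$.

**Theorem 1 (Consistency and Complexity)** Suppose B.1–B.3 hold and

$$
\sum_{k=1}^\infty\frac{d_k}{\sqrt{m_k}}<\infty,\qquad\sum_{k=1}^\infty d_ks_k<\infty,\qquad\sum_{k=1}^\infty d_k^{-(c-1)}<\infty.\tag{7}
$$

Then $J^*>-\infty$, and the iterates of Algorithm 1 satisfy

$$
\sum_{k=1}^\infty\varepsilon_k^2<\infty\quad\text{and}\quad\lim_{k\to\infty}h_{\mu_k}(x_k^*)=0\qquad\text{a.s.}
$$

Moreover, for all integers $1\le K_0\le n$,

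$$
\min_{K_0\le k\le n}|h_{\mu_k}(x_k^*)|\le\frac1{\sqrt{n-K_0+1}}\left(2LR^2\bigl(J(\mu_{K_0})-J^*\bigr)+\sum_{k=K_0}^n\varepsilon_k^2\right)^{1/2}.\tag{8}
$$

*Proof.* Fix any $x$. Lemma 1(a) with $s=1$ gives $J(\mu)\ge J(\delta_x)-L$ for all $\mu$, so $J^*>-\infty$.

Let $k\ge1$ and write $h_k=h_{\mu_k}(x_k^*)$. The set $\operatorname{conv}(A_{k+1})$ contains the segment from $\mu_k$ to $\delta_{x_k^*}$. Step 3 and Lemma 1(b) therefore give

$$
(h_k^-)^2\le2L\bigl(J(\mu_k)-J(\mu_{k+1})\bigr).\tag{9}
$$

Step 1 gives $h_k\le\varepsilon_k$, so $(h_k^+)^2\le\varepsilon_k^2$. Adding this to (9) and summing over $k$, we obtain

$$
\sum_{k=K_0}^nh_k^2\le2L\bigl(J(\mu_{K_0})-J^*\bigr)+\sum_{k=K_0}^n\varepsilon_k^2.\tag{10}
$$

Since $R=1$ and a minimum is at most an average, (8) follows.

Finally, apply (6) conditionally on $\mu_k$. Its right-hand side does not depend on $\mu_k$, so (7) gives $\mathbb E\sum_k|\varepsilon_k|<\infty$. Thus $\sum_k|\varepsilon_k|$, and with it $\sum_k\varepsilon_k^2$, is finite almost surely. By (10), $\sum_kh_k^2<\infty$ almost surely, and so $h_k\to0$. □

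The original theorem asserts (8) for some random finite $K_0$, whereas Theorem 1 gives it for every $K_0\ge1$. The result also covers the convention in which total variation is twice the distance in Definition 2. In that case $R=2$, the functional is $2L$-smooth in our sense, and (10) holds with the constant $4L\le2LR^2$.

## 5 CONCLUDING REMARKS

The proof consists of one calculation along a segment, one sample-mean bound, and one telescoping sum. It dispenses with the quadratic upper bound, the truncated step and its two cases, the convergence argument for the estimated values, and the second summation beyond a random index. It also shows, through (9), that estimation error never causes the objective to increase once $k\ge1$.

Two limitations of the original theorem remain. The conclusion concerns only the selected points, and a stationarity guarantee would need a stronger selection rule than Step 1. Also, (9) depends on exact values of $J$ in the corrective step, so the argument does not address noisy evaluations of the objective.
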